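# Divergence and slow convergence of a two-stage semidefinite method for conditional and robust set-membership estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-max estimation method of Cerone, Lasserre, Piga and Regruto approximates the worst-case cost from above by a polynomial on a bounding box, then minimizes that polynomial over the model class. We show that the approximation, which converges in $L_1$, can tend to infinity at the optimal estimate even when the worst-case cost is a strongly convex quadratic. For a conditional Chebyshev center problem with a degenerate uncertainty description, we solve the first stage in closed form at every order. On a connected model class with seven parameters and empty interior, the method then selects the wrong model structure at every feasible order. This contradicts the published convergence theorem as stated. On classes that are the closure of their interior the method converges, but the required order can be doubly exponential in the number of parameters. Divergence also occurs in a robust least squares problem with fourteen parameters and three interval-bounded noise variables.

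## I. INTRODUCTION

When measurement errors are known only to be bounded, it is natural to select the model whose worst-case error is smallest within a prescribed class. Conditional Chebyshev centers and robust projection estimates are both of this type. For polynomial models they lead to nonconvex min-max problems.

Cerone, Lasserre, Piga and Regruto [1] treat both estimators by one method, which builds on Lasserre's work on parametric and min-max optimization [2], [3]. The model class is enclosed in a box. A sum-of-squares (SOS) program computes a polynomial upper bound on the worst-case cost with least integral over the box, and this bound is minimized over the model class. The upper bounds converge in $L_1$ [1, Theorem 1]. Theorem 2 of [1] asserts that the best value found so far, and the corresponding estimate, converge to the optimal ones. Remark 4 of [1] asks for error bounds at a fixed order.

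The proof of that theorem assigns positive volume to a relatively open subset of the model class, which is not justified for classes without interior. The conclusion might nevertheless have been true. To defeat it, the *exact optimal* polynomials must stay away from the cost at a fixed point, at *every* order, although their integrated error vanishes.

The closest negative results concern other phenomena. Stengle [4], Henrion [5] and Baldi and Slot [6] give minimization problems whose SOS values converge only polynomially fast; see [7] for a survey of rates. Slot and Wiedmer [8] prove nonconvergence for a different hierarchy, based on push-forward measures. For linear orthogonal expansions, divergence far from a singularity is classical [9], [10]. We are not aware of an earlier counterexample to the theorem of [1].

In this work we show that the first stage can amplify a relaxation gap at one point of the box by a factor of order $\tau^{\ell-4}$ at another. Here $\tau$ is the relaxation order and $\ell$ the number of parameters. Applied to the gaps of [4]–[6], this gives four results, all with a quadratic worst-case cost.

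1. For a Chebyshev center problem with a degenerate constraint, the $L_1$ error has order $\tau^{-\ell-3}$, while the error at a fixed point has order $\tau^{\ell-6}$ (Theorem 1).
2. For such a problem with $\ell\ge7$, on a sparse model class, the estimate is wrong at every feasible order (Theorem 2).
3. For such a problem with $\ell\ge7$, on a class that is the closure of its interior, the error in the optimal value lies between constant multiples of $\tau^{-2^{9-\ell}}$ and $\tau^{-2^{7-\ell}}$ (Theorem 3).
4. For $\ell\ge14$, divergence and convergence to a wrong estimate occur with ordinary interval noise bounds (Theorem 4).

In all cases the point of divergence is on the boundary of the box. The classes on which the method fails are nonconvex.

Section II recalls the method. Section III describes the amplification mechanism, and Section IV gives the two examples. The lemmas are proved in the Appendix.

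## II. PROBLEM FORMULATION

### A. The two-stage method

Let $J$ be a polynomial, and let $\mathcal M\subset\mathbb R^\ell$ and $\mathcal S=\{\alpha:d_\mu(\alpha)\ge0\ \forall\mu\}$ be nonempty compact semialgebraic sets. The estimation problem is

$$J^*=\min_{\theta\in\mathcal M}\widetilde J(\theta),\qquad \widetilde J(\theta)=\max_{\alpha\in\mathcal S}J(\theta,\alpha).$$

Its minimizer is denoted by $\theta_{\rm rob}$. Let $\mathcal R$ be the smallest axis-aligned box containing $\mathcal M$, described by one quadratic inequality $\phi_i\ge0$ per coordinate. Let $\varphi$ be the uniform probability measure on $\mathcal R$. Write $\mathcal Q_\tau$ for the cone of polynomials $\sigma_0+\sum\sigma_\mu d_\mu+\sum\psi_i\phi_i$ with SOS multipliers and all terms of degree at most $2\tau$. An equality constraint counts as two inequalities.

The first stage computes

$$\widetilde J^*_\tau\in\arg\min\Big\{\int U\,d\varphi:\ U\in\mathbb R[\theta]_{2\tau},\ U-J\in\mathcal Q_\tau\Big\}.\tag{1}$$

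The second stage, which we take to be solved exactly, computes $J^*_\tau=\min_{\mathcal M}\widetilde J^*_\tau$ and a minimizer $\theta^*_\tau$. Let $\widehat J_\tau=J^*_{k(\tau)}$ be the least value over the feasible orders $k\le\tau$. Theorem 2 of [1] asserts that $\widehat J_\tau\to J^*$, and that $\theta^*_{k(\tau)}\to\theta_{\rm rob}$ when $\widetilde J$ is continuous and $\theta_{\rm rob}$ is unique.

Put $\eta_\tau=\int(\widetilde J^*_\tau-\widetilde J)\,d\varphi$. The valid part of the argument in [1] has the following quantitative form, which holds for any box containing $\mathcal M$.

**Proposition 1.** *If $B\subset\mathcal M$ and $\varphi(B)>0$, then*

$$J^*\le J^*_\tau\le\sup_B\widetilde J+\eta_\tau/\varphi(B).$$

*In particular, $J^*_\tau\to J^*$ if $\eta_\tau\to0$ and $\mathcal M$ is the closure of its interior.*

*Proof.* Average the nonnegative function $\widetilde J^*_\tau-\widetilde J$ over $B$. For the last claim, take a small ball $B\subset\mathcal M$ near $\theta_{\rm rob}$ and use the continuity of $\widetilde J$. ∎

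### B. Notation and two known relaxation gaps

Fix $n\ge3$, and let $\xi\in[-1,1]^n$ and $\phi_i=1-\xi_i^2$. Positive constants $c,C$ depend only on $n$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

The cone $\mathcal Q_\tau(\xi)$ is defined as above, using only the variables $\xi$ and the constraints $\phi_i$. The larger cone $\mathcal T_\tau(\xi)$ is generated by the terms $\phi_If^2$, where $\phi_I=\prod_{i\in I}\phi_i$ and $\deg f\le\tau-|I|$. The Legendre and Chebyshev polynomials are $P_j$ and $T_j$. Standard facts about them can be found in [11].

We use two results from the literature.

**(G1)** [5, Theorem 1 and identity (5)], sharpening [4]. For $\tau\ge3$, there are univariate SOS polynomials with

$$\delta+1-x^2=\sigma_0+(1-x^2)^3\sigma_1,\qquad \deg\sigma_0\le2\tau,\quad\deg\sigma_1\le2\tau-6,$$

if and only if $\delta\ge1/(\tau(\tau-2))$.

**(G2)** [6, Theorem 4]. If $\delta>0$ and $\delta+(1-x_1^2)(1-x_2^2)\in\mathcal Q_\tau(x_1,x_2)$, then $\delta\ge c\tau^{-8}$.

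## III. AN AMPLIFICATION MECHANISM

Consider the two points

$$y=(0,\dots,0,1),\qquad v=(1,\dots,1,0).$$

The reproducing kernel of the polynomials of degree at most $\tau$ in $L_2(\varphi)$ is

$$K_\tau(\xi,\xi')=\sum_{|\beta|\le\tau}\prod_{i=1}^n(2\beta_i+1)P_{\beta_i}(\xi_i)P_{\beta_i}(\xi_i').$$

Set

$$\Lambda_\tau=K_\tau(y,y),\qquad q_\tau=\frac{K_\tau(\cdot,y)}{\Lambda_\tau},\qquad \Delta(p)=\int p\,d\varphi-\frac{p(y)}{\Lambda_\tau}.$$

Thus $q_\tau(y)=1$ and $\int q_\tau^2\,d\varphi=1/\Lambda_\tau$. For $n>4$, this polynomial grows without bound at $v$.

**Lemma 1.** *For all $\tau\ge2$:*

*(a) $\Lambda_\tau\asymp\tau^{n+1}$, $\ q_\tau(v)^2\asymp\tau^{n-4}$ and $K_\tau(v,v)\le C\tau^{2n-1}$.*

*(b) $|q_\tau(v-\rho e_1)|\le(1-c\rho)|q_\tau(v)|$ for $0\le\rho\le1$, where $e_1=(1,0,\dots,0)$.*

*(c) $|q_\tau(\xi)|\ge|q_\tau(v)|/2$ for all $\xi$ in the cube with $\|\xi-v\|_\infty\le c\tau^{-4}$.*

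Among squares with value one at $y$, the polynomial $q_\tau^2$ has the least integral. This is the classical extremal property of the Christoffel function. Problem (1) also allows weighted squares $\phi_if^2$, which vanish at $v$ for $i<n$. The point $y$ is chosen so that these are strictly worse at every order.

**Lemma 2.** *Let $\tau\ge2$.*

*(a) If $\deg f\le\tau$, then $\Delta(f^2)=\int(f-f(y)q_\tau)^2d\varphi$.*

*(b) If $I\ne\emptyset$ and $\deg f\le\tau-|I|$, then $\Delta(\phi_If^2)\ge c\tau^{-2}\int\phi_If^2d\varphi$.*

*Hence $\Delta\ge0$ on $\mathcal T_\tau(\xi)$, with equality only for multiples of $q_\tau^2$.*

Next let $W(\xi)=\|\xi-2y\|^2$. On the cube $W\ge1$, with equality only at $y$. The following certificate will let $\delta q_\tau^2$ cover a relaxation gap of size $\delta$ located at $y$.

**Lemma 3.** *There is $A=A(n)\ge1$ with the following property. For every $\tau\ge3$, there is a polynomial $s_\tau(\xi)$ of degree at most $\tau-2$ such that*

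$$W-1+\delta(2q_\tau s_\tau-s_\tau^2-1)\in\mathcal Q_{\tau-1}(\xi)\qquad\text{for }0\le\delta\le\frac1{A\tau^2}.$$

Finally, let $\|f\|_T$ be the sum of the absolute values of the coefficients of $f$ in the tensor Chebyshev basis. This norm is submultiplicative. Its use for certificates on the cube follows [12]. We need a version with no loss of degree.

**Lemma 4.** *If $f$ has $m$ variables and degree at most $2r$, then $3^m\|f\|_T+f$ belongs to the cone $\mathcal Q_r$ of $[-1,1]^m$.*

From now on, $\epsilon=1/(13A)$.

## IV. EXAMPLES

### Example 1: a conditional Chebyshev center

Let $d\ge0$, $\ell=n+d$ and

$$\theta=(\xi,z)\in\mathcal R=[-1,1]^n\times[0,1]^d.$$

Fix $\zeta\in\mathbb R^d$. The uncertain variable is $\alpha=(\nu,\omega,x,t)\in\mathbb R^{n+3}$. With $E=8n-2\|\nu-v\|^2-\omega^2$, the set $\mathcal S$ is described by

$$\begin{gathered}t(1-t)=0,\qquad(1-t)x=0,\qquad t(\nu-2v+2y)=0,\\ E+(1-\epsilon)t\ge0,\qquad(\epsilon t-x^2)^3\ge0.\end{gathered}\tag{2}$$

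It is the union of an ellipsoid, where $t=0$, and a rectangle, where $t=1$.

The feasible parameter set consists of the vectors $(\nu,\zeta,\omega,x)$ with $\alpha\in\mathcal S$. It arises, for instance, from one direct measurement of the parameters with a semialgebraic error bound. We seek its conditional Chebyshev center among reduced-order models $(\xi,z,0,0)$. Thus

$$J=\|\xi-\nu\|^2+\|z-\zeta\|^2+\omega^2+x^2.\tag{3}$$

**Theorem 1.** *For (2)–(3), the worst-case cost on $\mathcal R$ is*

$$F(\theta)=8n+2\|\xi-v\|^2+\|z-\zeta\|^2.$$

*Problem (1) is feasible exactly when $\tau\ge3$, and its unique optimal polynomial is*

$$\widetilde J^*_\tau=F+\delta_\tau\,q_\tau(\xi)^2,\qquad\delta_\tau=\frac{\epsilon}{\tau(\tau-2)}.\tag{4}$$

*Consequently $\eta_\tau\asymp\tau^{-n-3}$, whereas $(\widetilde J^*_\tau-\widetilde J)(v,z)\asymp\tau^{n-6}$ for every $z$.*

*Proof.* Put $L=\|\xi+\nu-2v\|^2$. The parallelogram law gives

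$$F-J=L+E-x^2.\tag{5}$$

For $t=0$ this is nonnegative on $\mathcal S$. It vanishes at $\nu=2v-\xi$ and $\omega^2=\Gamma(\xi)$, where $\Gamma=8n-2\|\xi-v\|^2$ is nonnegative on the cube. For $t=1$ we have $L=W$, so (5) is at least $W-1\ge0$. Hence $\widetilde J=F$.

*Feasibility of (4).* Let $\tau\ge3$ and drop the index $\tau$ from $q,s,\delta$. Write $f\equiv g$ if $f-g$ is a combination of the quadratic equality constraints in (2) with multipliers of degree at most $2\tau-2$. Such combinations lie in $\mathcal Q_\tau$, since each multiplier is a difference of SOS polynomials of degree at most $2\tau-2$. We have

$$L\equiv(1-t)^2L+t^2W,\qquad q^2\equiv(q-ts)^2+t^2(2qs-s^2-1)+t.$$

Together with (5), these give

$$\begin{aligned}F+\delta q^2-J\equiv{}&\delta(q-ts)^2+(1-t)^2L+[E+(1-\epsilon)t]\\&+t^2[W-1+\delta(2qs-s^2-1)]+[(\delta+\epsilon)t-x^2].\end{aligned}$$

The first four terms belong to $\mathcal Q_\tau$. For the fourth, use Lemma 3 and $\delta\le3\epsilon/\tau^2$.

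For the fifth, rescale (G1) to obtain

$$\delta+\epsilon-x^2=\sum_ja_j(x)^2+(\epsilon-x^2)^3\sigma(x),$$

with $\deg a_j\le\tau$ and $\sigma$ an SOS of degree at most $2\tau-6$. The polynomial

$$\Psi=(\delta+\epsilon)t-x^2-\sum_j\big(a_j(x)-(1-t)a_j(0)\big)^2-(\epsilon t-x^2)^3\sigma(x)$$

has degree at most $2\tau$. It vanishes on the line $t=1$ and at the origin. Hence $\Psi=(1-t)(tr_1+xr_2)$ with $\deg r_i\le2\tau-2$, so $\Psi\equiv0$. The fifth term is therefore in $\mathcal Q_\tau$, and (4) is feasible.

*Optimality.* Let $F+p$ be feasible and fix $z\in[0,1]^d$. We make two affine substitutions in its certificate.

First put $\xi=y$, $t=1$ and $\nu=2v-2y$. Choose $\omega=\sqrt{6n-5-\epsilon}$, so that $E=\epsilon-1$. The certificate becomes

$$p(y,z)+\epsilon-x^2=\sigma_0+(\epsilon-x^2)^3\sigma_1.$$

For $\tau\le2$ the last term is unavailable, and the identity is impossible. For $\tau\ge3$, (G1) gives $p(y,z)\ge\delta$.

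Next put $t=x=0$ and $\nu=2v-\xi$, so that $E=\Gamma-\omega^2$. The certificate becomes

$$p(\xi,z)+E=\sigma_0+\sum_i\phi_i\sigma_i+\sigma E,$$

with SOS multipliers in $(\xi,\omega)$. Average this identity over $\omega=\pm\sqrt\Gamma$. Then $E$ disappears, and a square $f^2$ becomes $f_0^2+\Gamma f_1^2$, where $\deg f_0\le\deg f$ and $\deg f_1\le\deg f-1$. Moreover,

$$\Gamma=2\sum_{i<n}\big[(1+\xi_i)^2+2\phi_i\big]+2(3+\phi_n)\in\mathcal Q_1(\xi).$$

It follows that $p(\cdot,z)\in\mathcal T_\tau(\xi)$.

By Lemma 2, $\int p(\cdot,z)\,d\varphi\ge\delta/\Lambda_\tau$, with equality only if $p(\cdot,z)=\delta q^2$. Integration over $z$ proves optimality and uniqueness. The two rates follow from Lemma 1(a). ∎

**Remark 1.** Take $d=0$. Nikolskii's inequality bounds the supremum of any polynomial of degree $2\tau$ on the cube by $C\tau^{2\ell}$ times its $L_1$ norm. For the error in (4), this ratio is at least $c\tau^{2\ell-3}$. Thus optimality in (1) can improve the general inequality by at most a factor of order $\tau^3$.

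For $n\ge6$, Theorem 1 gives

$$\gamma:=\inf_{\tau\ge3}\delta_\tau q_\tau(v)^2>0.\tag{6}$$

Take $d=1$. Let $\mathcal M_{\rm sp}$ consist of the points of $\mathcal R$ that differ from the nominal model $(v,0)$ in at most one coordinate, as in single-fault isolation. This set is compact and connected, and is cut out of $\mathcal R$ by quadratic equations. Its smallest bounding box is $\mathcal R$.

**Theorem 2.** *Let $n\ge6$, $d=1$ and $\mathcal M=\mathcal M_{\rm sp}$ in Example 1. For every sufficiently small $\zeta>0$, the unique optimal estimate is $(v,\zeta)$. However, for every $\tau\ge3$, every second-stage minimizer has $z=0$ and $\xi\ne v$. In particular, $\widehat J_\tau\ge J^*+\zeta^2$ for all $\tau\ge3$.*

*Proof.* For $0<\zeta\le1$, the global minimizer $(v,\zeta)$ of $F$ belongs to $\mathcal M$. On the segment $\xi=v$, the minimum of (4) is $J^*+\delta_\tau q_\tau(v)^2$. By Lemma 1(b) and (6),

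$$\widetilde J^*_\tau(v-\zeta e_1,0)\le J^*+\delta_\tau q_\tau(v)^2+3\zeta^2-c\gamma\zeta.$$

This is strictly smaller when $\zeta<c\gamma/3$. Every minimizer therefore has $\xi\ne v$, which in $\mathcal M_{\rm sp}$ forces $z=0$. Finally, $J^*_\tau\ge F(\theta^*_\tau)\ge J^*+\zeta^2$. ∎

Both conclusions of [1, Theorem 2] thus fail without a further assumption. Proposition 1 supplies one, and we now show how slow the resulting convergence can be.

Take $n=6$, $d\ge1$ and $\zeta=(-1,\dots,-1)$. Using the familiar device of repeated squaring, define

$$\mathcal M_d=\big\{(\xi,z)\in\mathcal R:\ z_{j+1}\le z_j^2\ \ (j<d),\quad|\xi_i-(1-z_d)v_i|\le z_d\ \ (i\le6)\big\}.$$

**Theorem 3.** *The set $\mathcal M_d$ is connected, is the closure of its interior, and has smallest bounding box $\mathcal R$. For Example 1 on this class, with $\ell=6+d$ and all $\tau\ge3$,*

$$c_0\,\tau^{-2^{9-\ell}}\le\widehat J_\tau-J^*\le J^*_\tau-J^*\le C_\ell\,\tau^{-2^{7-\ell}},$$

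*where $c_0>0$ is an absolute constant. An error below $c_0/2$ therefore requires $\tau>2^{2^{\ell-9}}$.*

*Proof.* The set $\mathcal M_d$ is the image of the box of pairs $(a,b)\in[0,1]^d\times[-1,1]^6$ under

$$z_1=a_1,\qquad z_{j+1}=a_{j+1}z_j^2,\qquad\xi=(1-z_d)v+z_db.$$

Interior points of that box map to points where all defining inequalities are strict. This proves the first two claims. The image contains $(v,0)$ and the whole face $z=(1,\dots,1)$, which proves the third.

The optimal estimate is $(v,0)$, and $F-J^*\ge2z_1$. Let $c_1\le1$ be a constant for which Lemma 1(c) holds, and let $(\xi,z)\in\mathcal M_d$. There are two cases.

- If $2z_d\le c_1\tau^{-4}$, then $\|\xi-v\|_\infty\le c_1\tau^{-4}$. Hence $\delta_\tau q_\tau(\xi)^2\ge\gamma/4$.
- Otherwise, the inequality $z_d\le z_1^{2^{d-1}}$ gives $2z_1\ge c_1\tau^{-2^{3-d}}$.

So $J^*_\tau-J^*\ge c_0\tau^{-2^{3-d}}$ with $c_0=\min(\gamma/4,c_1)$. This bound decreases with $\tau$, so it also holds for $\widehat J_\tau$.

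For the upper bound, let $B=\mathcal M_d\cap\{z_1\le r\}$ with $r\le1$. The fiber over $z$ occupies a fraction $z_d^6$ of the cube. Successive integration shows that $\varphi(B)$ is a positive multiple of $r^{N-1}$, where $N=2^{d+2}$. On $B$ we have $F-J^*\le C_\ell r$. Proposition 1 gives

$$J^*_\tau-J^*\le C_\ell\,(r+\tau^{-9}r^{1-N}).$$

Take $r=\tau^{-8/N}=\tau^{-2^{1-d}}$. ∎

### Example 2: robust least squares with interval noise

The description (2) is degenerate and defines a set without interior. Neither feature is needed for divergence.

Let $\theta=\xi\in[-1,1]^n$ and $\alpha=(t,x_1,x_2)$, with the interval constraints

$$t(1-t)\ge0,\qquad X_1:=1-x_1^2\ge0,\qquad X_2:=1-x_2^2\ge0.$$

Put $\Pi=X_1X_2$. Consider the regression error

$$e_R=\big((1-t)(\xi-2y),\ \ \xi-2v+2y,\ \ t(1-\epsilon\Pi)\big),\qquad J=\|e_R\|^2,$$

which is affine in the parameters. The model class is

$$\mathcal M=\{\xi\in[-1,1]^n:\ \xi_1\|\xi-v\|^2\le0\}.$$

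It is the union of $\{v\}$ and the half-cube $\xi_1\le0$, and its smallest bounding box is the cube.

**Theorem 4.** *Let $n\ge14$ in Example 2. Then $\widetilde J=2\|\xi-v\|^2+2(n+3)$ on the cube, so $\theta_{\rm rob}=v$. For all large $\tau$, problem (1) has an optimal solution, and every optimal solution satisfies*

$$\eta_\tau\le C\tau^{-n-3},\qquad\widetilde J^*_\tau(v)-\widetilde J(v)\ge c\tau^{n-12}.$$

*Moreover, $J^*_\tau\to J^*+2$ and $\theta^*_\tau\to v-e_1$.*

*Proof.* Let $F$ be the stated quadratic and put $V=(1-\epsilon\Pi)^2$. Then

$$F-J=2t(1-t)W+t^2(W-V).$$

Since $W\ge1\ge V$ on the domain, $\widetilde J=F$. The domain has interior, so optimal solutions exist for large $\tau$ by [1, Lemma 1]. Let $\tau\ge5$ be such an order.

*Step 1: the gap.* Define

$$\delta=\inf\{\delta':\ \delta'+1-V\in\mathcal Q_{\tau-1}(x)\}.$$

Since $1-V+\epsilon^2\Pi^2=2\epsilon\Pi$, (G2) gives $\delta\ge c\tau^{-8}$.

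For an upper bound, let $r=\tau-3$ and $T=T_r(x_1)$. We have $T^2=1-X_1(T'/r)^2$, and $|T'|\ge r^2$ for $|x_1|\ge1$. Thus $X_1+r^{-2}T^2$ is nonnegative on $\mathbb R$, and hence an SOS. The polynomial $2\epsilon-\epsilon^2X_1$ is also an SOS. The identities

$$\Pi+r^{-2}=X_2(X_1+r^{-2}T^2)+r^{-2}\big[(1-T^2)+T^2x_2^2\big],$$

$$1-V+2\epsilon r^{-2}=(2\epsilon-\epsilon^2X_1)(\Pi+r^{-2})+\epsilon^2r^{-2}X_1+\epsilon^2x_2^2X_1^2X_2$$

now give $\delta\le2\epsilon/r^2<1/(A\tau^2)$.

*Step 2: a feasible polynomial.* Write $q=q_\tau$ and $s=s_\tau$. For $\delta'$ slightly larger than $\delta$, Lemma 3 shows that every term on the right of

$$\begin{aligned}F+\delta'q^2-J={}&\delta'(q-t^2s)^2+\delta't^2s^2\big[(1-t)^2+2t(1-t)\big]+2t(1-t)W\\&+t^2\big[W-1+\delta'(2qs-s^2-1)\big]+t^2\big[\delta'+1-V\big]\end{aligned}$$

lies in $\mathcal Q_\tau$. Hence any optimal polynomial $F+p$ satisfies

$$\eta_\tau=\int p\,d\varphi\le\delta/\Lambda_\tau\le C\tau^{-n-3}.$$

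Setting $t=0$ and $x=0$ in its certificate shows that $p\in\mathcal Q_\tau(\xi)$. Therefore

$$0\le\Lambda_\tau\Delta(p)\le\delta-p(y).\tag{7}$$

*Step 3: $\Delta(p)$ is very small.* The gap $\delta$ was defined at order $\tau-1$, whereas the certificate has order $\tau$. We show that the extra order gains almost nothing.

Write $p+F-J=\sum_jg_ju_j^2$, where each $g_j$ is $1$ or a constraint polynomial. Let $\mathcal J$ be the set of indices with $g_j\in\{1,X_1,X_2\}$, and put $\tau_j=\tau-\frac12\deg g_j$. Let $\mu$ be the product Chebyshev probability measure on $[-1,1]^2$.

Since $\deg u_j\le\tau_j$, the part of $u_j$ of degree $\tau_j$ in $x$ does not involve $\xi$ or $t$. For $j\in\mathcal J$ we can therefore write

$$u_j=h_j(x)+w_j(\xi,t,x),\qquad\deg_xw_j<\tau_j,$$

with $h_j$ orthogonal in $L_2(g_j\mu)$ to all polynomials of degree less than $\tau_j$. Put $\mathcal E=\sum_{\mathcal J}\int g_jh_j^2\,d\mu$.

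Set $t=0$ and integrate the certificate against $\mu$. The cross terms vanish, so $p-\mathcal E\in\mathcal Q_\tau(\xi)$. By Lemma 2,

$$\Delta(p)\ge\mathcal E(1-1/\Lambda_\tau)\ge\mathcal E/2.\tag{8}$$

Now set $\xi=y$ and $t=1$. The terms outside $\mathcal J$ become an SOS $\sigma'$ of degree at most $2\tau-2$, and

$$p(y)+1-V=\sigma'+\sum_{\mathcal J}g_jw_j^2+R,\qquad R=\sum_{\mathcal J}g_j(2h_jw_j+h_j^2).\tag{9}$$

The first two terms on the right belong to $\mathcal Q_{\tau-1}(x)$. As $\deg V=8$, the identity forces $\deg R\le2\tau-2$.

Integrating (9) and using $p(y)\le\delta\le1$ gives $\mathcal E+\sum_{\mathcal J}\int g_jw_j^2\,d\mu\le2$. By Cauchy–Schwarz, $\int|R|\,d\mu\le5\sqrt{\mathcal E}$. Each of the $O(\tau^2)$ Chebyshev coefficients of $R$ has modulus at most $4\int|R|\,d\mu$. Hence $\|R\|_T\le C\tau^2\sqrt{\mathcal E}$.

Lemma 4 and (9) imply $\delta\le p(y)+9\|R\|_T$. With (7) and (8), this gives

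$$\Lambda_\tau\Delta(p)\le\delta-p(y)\le C\tau^2\sqrt{\Delta(p)}.$$

Consequently,

$$\Delta(p)\le C\tau^{2-2n},\qquad\delta-p(y)\le C\tau^{3-n}.\tag{10}$$

*Step 4: the value at $v$.* Write $p=\sum_jf_j^2+\pi$, where $\pi$ collects the terms weighted by the $\phi_i$. Lemma 2 and (10) give

$$\pi(y)\le\Lambda_\tau\int\pi\,d\varphi\le C\tau^2\Lambda_\tau\Delta(p)\le C\tau^{5-n}.$$

Since $n\ge14$, it follows that $\sum f_j(y)^2\ge\delta-C\tau^{5-n}\ge c\tau^{-8}$ for large $\tau$. The reproducing property and Lemma 2(a) also give

$$\sum_j\big(f_j(v)-f_j(y)q(v)\big)^2\le K_\tau(v,v)\,\Delta(p)\le C\tau.$$

By the triangle inequality and Lemma 1(a),

$$\sqrt{p(v)}\ge c\tau^{n/2-6}-C\tau^{1/2}.$$

This proves the pointwise bound.

Finally, $p(v)\to\infty$, so the second stage eventually selects a point of the half-cube. There $F$ has minimum $J^*+2$, attained only at $v-e_1$. Proposition 1, applied to the half-cube, gives $J^*_\tau\to J^*+2$. Since $F(\theta^*_\tau)\le J^*_\tau$, also $\theta^*_\tau\to v-e_1$. ∎

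**Remark 2.** A small change makes the running minimum fail as well. Choose $\tau_0$ such that Theorem 4 gives $p(v)\ge3$ for all $\tau\ge\tau_0$. Append the residual $x_3^{\tau_0}$, with a new noise variable satisfying $1-x_3^2\ge0$. Orders below $\tau_0$ become infeasible by degree. At the other orders the feasible polynomials are shifted by one: set $x_3=1$ in one direction, and use $1-x_3^{2\tau_0}\in\mathcal Q_{\tau_0}$ in the other. Then $\widehat J_\tau\to J^*+2$ and $\theta^*_{k(\tau)}\to v-e_1$.

## V. CONCLUSIONS

The $L_1$ convergence of the first stage cannot be strengthened in general to pointwise convergence, or even to pointwise boundedness. The full method needs an assumption on the model class. Being the closure of its interior is sufficient, but still allows an order doubly exponential in the number of parameters.

We do not claim that our dimension thresholds are optimal. The examples also do not decide whether divergence can occur in the interior of the box, or whether the method can fail on a convex model class.

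## APPENDIX

Put $\kappa_m=4^{-m}\binom{2m}{m}$. We use

$$P_{2m}(0)=(-1)^m\kappa_m,\qquad(2m+1)\kappa_m=(2m+2)\kappa_{m+1},\qquad(4m+1)\kappa_m^2\asymp1.$$

The coefficient of $u^\tau$ in a power series is denoted by $[u^\tau]$.

### Proof of Lemma 1

(a) The nonzero terms of $\Lambda_\tau$ have $\beta_1,\dots,\beta_{n-1}$ even and size $\asymp2\beta_n+1$. Hence $\Lambda_\tau\asymp\tau^{n+1}$. The terms of $K_\tau(v,v)$ are at most $C\prod_{i<n}(2\beta_i+1)$, which gives the stated bound.

The Legendre generating function yields

$$\sum_j(2j+1)P_j(0)u^j=(1-u^2)(1+u^2)^{-3/2}.$$

Every coordinate pair $\{v_i,y_i\}$ equals $\{0,1\}$. So, with $m=\lfloor\tau/2\rfloor$,

$$K_\tau(v,y)=[u^\tau]\frac{(1+u)(1-u^2)^{n-1}}{(1+u^2)^{3n/2}}=(-1)^m[u^m]\frac{(1+u)^{n-1}}{(1-u)^{3n/2}}.\tag{11}$$

The last coefficient is positive and $\asymp(m+1)^{3n/2-1}$. Dividing by $\Lambda_\tau$ gives $q_\tau(v)^2\asymp\tau^{n-4}$.

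(b) Let $K'_\tau$ be the quantity (11) in dimension $n-1$. Separating the first coordinate gives

$$\frac{q_\tau(v-\rho e_1)}{q_\tau(v)}=\sum_{j=0}^mb_jP_{2j}(1-\rho),\qquad b_j=\frac{(4j+1)(-1)^j\kappa_jK'_{\tau-2j}}{K_\tau(v,y)}.$$

By (11), the $b_j$ are positive and $b_0=O(\tau^{-3/2})$. They sum to one, and $m\ge1$, so $\sup_{\tau\ge2}b_0<1$. For $j\ge1$ and $x=1-\rho$, Laplace's integral formula gives

$$|P_{2j}(x)|\le\frac1\pi\int_0^\pi\big(1-(1-x^2)\sin^2\psi\big)^j\,d\psi\le1-\frac\rho2.$$

The claim follows.

(c) On the cube,

$$q_\tau(\xi)^2\le\frac{K_\tau(\xi,\xi)}{\Lambda_\tau}\le\frac{(\tau+1)^{2n}}{\Lambda_\tau}\le C\tau^3q_\tau(v)^2.$$

Markov's inequality then bounds each partial derivative of $q_\tau$ by $C\tau^{7/2}|q_\tau(v)|$. ∎

### Proof of Lemma 2

Part (a) follows by expanding the square and using $\int fq_\tau\,d\varphi=f(y)/\Lambda_\tau$. Part (b) is immediate if $n\in I$, since then $\phi_I(y)=0$. Assume $n\notin I$, so that $\phi_I(y)=1$.

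The polynomials $P_j'$, $j\ge1$, are orthogonal for $(1-x^2)\,dx/2$, with squared norms $j(j+1)/(2j+1)$. Also $P'_{2m}(0)=0$ and $P'_{2m+1}(0)=(2m+1)P_{2m}(0)$. Define

$$G=\sum_m(4m+1)\kappa_m^2u^{2m},$$

$$H=\sum_{j\ge1}\frac{2j+1}{j(j+1)}P_j'(0)^2u^j=\sum_m(4m+3)\kappa_m\kappa_{m+1}u^{2m+1}.$$

Expand $f$ in the tensor orthonormal basis for $\phi_I\varphi$. Cauchy–Schwarz gives

$$f(y)^2\le\Lambda_{\tau,I}\int\phi_If^2d\varphi,\qquad\Lambda_{\tau,I}=[u^\tau]\frac{1+u}{(1-u)^3}\,G^{n-1-|I|}H^{|I|}.$$

For $I=\emptyset$, the same formula gives $\Lambda_\tau$.

By induction, the partial sums of the coefficients of $G-H$ are

$$D_{2m}=(2m+1)\kappa_m^2,\qquad D_{2m+1}=-(2m+1)\kappa_m\kappa_{m+1}.$$

Adding consecutive partial sums, we obtain

$$\frac{1+u}{1-u}(G-H)=\sum_{j\ge0}\kappa_{\lfloor j/2\rfloor}\kappa_{\lceil j/2\rceil}u^j.$$

This series has positive coefficients and constant term one. Therefore

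$$\begin{aligned}\Lambda_\tau-\Lambda_{\tau,I}&=[u^\tau]\ \frac{(1+u)(G-H)}{1-u}\cdot\frac{\sum_{i=0}^{|I|-1}G^{n-2-i}H^i}{(1-u)^2}\\&\ge[u^\tau]\frac{G^{n-2}}{(1-u)^2}\ \ge\ c\tau^{n-1}.\end{aligned}$$

Thus $1-\Lambda_{\tau,I}/\Lambda_\tau\ge c\tau^{-2}$, which proves (b). ∎

### Proof of Lemma 4

For a multi-index $a$, write $T_a=\prod_iT_{a_i}(x_i)$. If $|a|\le r$, then

$$1-T_a^2=\sum_i(1-T_{a_i}^2)\prod_{j<i}T_{a_j}^2\in\mathcal Q_r,$$

because $1-T_{a_i}^2$ is $1-x_i^2$ times a square. Hence, for $|a|,|b|\le r$,

$$2(1\pm T_aT_b)=(T_a\pm T_b)^2+(1-T_a^2)+(1-T_b^2)\in\mathcal Q_r.$$

Given $|\beta|\le2r$, split $\beta=a+b$ with $|a|,|b|\le r$. Then

$$T_\beta=\prod_i(2T_{a_i}T_{b_i}-T_{|a_i-b_i|}).$$

Expand the product, assigning each factor $T_{|a_i-b_i|}$ to the side with the larger index. This writes $T_\beta$ as a combination of products $T_{a'}T_{b'}$ with $a'\le a$ and $b'\le b$. The absolute values of the coefficients sum to at most $3^m$. So $3^m\pm T_\beta\in\mathcal Q_r$, and the lemma follows by summation. ∎

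### Proof of Lemma 3

Take $s=\prod_{i<n}\phi_i$ if $\tau\ge2n$, and $s=1$ otherwise. Put $f=1+s^2-2q_\tau s$. Then $f$ is even in each of $\xi_1,\dots,\xi_{n-1}$, vanishes at $y$, and has degree at most $2\tau-2$.

We first show that $\|f\|_T\le C$. It suffices to consider $\tau\ge2n$. In the expansion

$$P_j(\cos\psi)=\sum_{i=0}^j\kappa_i\kappa_{j-i}e^{\mathrm i(j-2i)\psi},$$

the coefficients are positive and sum to one, so $\|P_j\|_T=1$. They decrease and then increase, with end values $\kappa_j$. Extended by zero, they have total variation at most $4\kappa_j$. Multiplication by $\sin\psi$ takes half-differences of the coefficients, and a second multiplication does not increase their absolute sum. Hence

$$\|(1-x^2)P_{2m}\|_T\le2\kappa_{2m}\le2|P_{2m}(0)|.$$

The polynomial $q_\tau$ is a convex combination of products $\prod_iP_{\beta_i}(\xi_i)/P_{\beta_i}(y_i)$ with $\beta_1,\dots,\beta_{n-1}$ even. It follows that $\|q_\tau s\|_T\le2^{n-1}$. Since $\|s\|_T=1$, we get $\|f\|_T\le2+2^n$.

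Next set $\xi_1,\dots,\xi_{n-1}$ to zero one at a time, which does not increase the norm. Telescoping gives

$$f=\sum_{i<n}\xi_i^2f_i+f_n(\xi_n),\qquad\deg f_i\le2\tau-4\ \ (i<n),\qquad f_n(1)=0.$$

To bound the $f_i$, use the Fejér identity

$$\frac{1-T_m(u)}{1-u}=m+2\sum_{j=1}^{m-1}(m-j)T_j(u)$$

at $u=1-2x^2$. It shows that $\|(T_{2m}(x)-T_{2m}(0))/x^2\|_T=2m^2$. Thus $\|f_i\|_T\le C\tau^2$ for $i<n$. By Markov's inequality, $|f_n(\xi_n)|\le C\tau^2(1-\xi_n)$ on $[-1,1]$.

For $B\ge A\tau^2$, with $A$ large enough, consider

$$B(W-1)-f=\sum_{i<n}\xi_i^2(B-f_i)+\big[B(1-\xi_n)(3-\xi_n)-f_n\big].$$

Lemma 4 gives $B-f_i\in\mathcal Q_{\tau-2}(\xi)$. The bracket is univariate, nonnegative on $[-1,1]$, and of degree at most $2\tau-2$. It lies in $\mathcal Q_{\tau-1}(\xi)$ by the Markov–Lukács theorem [11]. Taking $B=1/\delta$ proves the lemma for $\delta>0$. The case $\delta=0$ follows from $W-1\in\mathcal Q_1(\xi)$. ∎
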